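# How Many Periods Do Point Forecasts Need? A Golden-Ratio Threshold for Conditionally I.I.D. Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fudenberg and Lanzani [2026] show that conditionally i.i.d. (CIID) learning imposes equality restrictions on as few as two periods of probability forecasts. We determine how many periods are needed when the agent reports only the first $d$ moments of the next outcome. There are $n$ distinct numerical outcomes and $1\le d\le n-2$. Reports depend only on outcome counts and are observed exactly after every history. We find an explicit critical horizon $T^*(n,d)$. With fewer periods, every small perturbation of the reports of a generic full-support prior still has a CIID representation. With $T^*$ or more periods, the representable reports form a null set, and for generic priors they identify all probability forecasts before the last period. For point forecasts ($d=1$), $T^*/n$ converges to $(\sqrt5-1)/2$. If also $n\ge5$, the identified set for the initial probability forecast generically has dimension $n-3$ at every horizon from $2$ to $T^*-1$, and then collapses to a point.

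## 1 Introduction

An agent who is learning about a fixed i.i.d. process must forecast in a tightly constrained way. Fudenberg and Lanzani [2026] characterize the constraints for an analyst who observes the agent's probability distribution over the next outcome. Two periods already yield an equality restriction, symmetry, however many outcomes there are. Equality restrictions matter because arbitrarily small biases can violate them.

Many expectation surveys ask for less than a distribution. They ask for an expected value, and sometimes a measure of dispersion. Symmetry cannot be checked directly from such answers, since it involves probabilities that are never reported. This paper asks how far the two-period test can be extended in this direction, and how many additional periods make up for the missing questions.

We suppose that there are $n$ distinct numerical outcomes and that, after every history, the agent reports the first $d\le n-2$ moments of the next one. Dependence on the order of past outcomes can be seen directly, so we consider reports that depend only on counts. The answer is the smallest $T\ge1$ such that

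$$\frac{dT}{n}+\prod_{i=1}^{d+1}\frac{n-i}{n+T-i}\ \ge\ 1,$$

which we denote by $T^*$. It does not depend on the values of the outcomes.

Theorem 1 gives the lower bound and shows that it is attained. Below $T^*$, the reports with a CIID representation have nonempty interior, so the model imposes no equality restrictions on them. From $T^*$ on, almost every array of reports is rejected. Two periods suffice exactly when $d(d+3)/2\ge n$. With point forecasts, the required horizon is about $0.618\,n$.

Theorem 2 computes, for generic priors and every horizon, the dimension of the set of earlier probability forecasts that are consistent with the reports. For point forecasts the transition is abrupt. With ten outcomes, two periods leave seven dimensions of the initial probability forecast undetermined. Six periods still leave seven, and seven periods leave none.

A count of equations and unknowns suggests the formula for $T^*$. The difficulty is to show that the equations are as independent as the count assumes. They need not be: the reports of a Dirichlet prior fail to identify its initial forecast at every horizon. Our proof rests on an inequality for products of linear forms, together with an argument that carries the inequality from each period to the next.

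**Related work** The closest paper is Fudenberg and Lanzani [2026], whose framework we use. Their probability forecasts correspond to $d=n-1$. Fortini, Ladelli, and Regazzini [2000] characterize exchangeability through full predictive distributions.

Goldstein [1975] and Diaconis and Ylvisaker [1979] study what linear posterior means imply about a prior, and Chambers and Healy [2012] ask when posterior means move toward the signal. Polson and Zantedeschi [2026] show, for binary outcomes, that the current posterior mean does not determine multi-step predictions. Here the whole outcome distribution is unknown, reports need not be linear, and they are observed at all histories. We know of no earlier determination of the horizon required in this setting.

Two of our tools have close antecedents. For $d=1$, Lemma A.2 is a form of the matroid intersection theorem of Edmonds [1970], and Lemma A.3 follows from the theorem of Bernstein [2022] on Hadamard products of linear spaces (see also Antolini, Dewar, and Tanigawa [2025]). We give direct proofs for all $d$. Lemma A.1 is in the spirit of Green's [1989] hyperplane restriction theorem, and its proof uses the deletion and restriction method familiar from, for example, Ardila and Postnikov [2010].

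## 2 The Model

Let $Y=\{1,\dots,n\}$, where outcome $i$ has value $v_i\in\mathbb R$. Throughout, the values are distinct and $1\le d\le n-2$. Let $E_t$ be the set of count vectors $\nu\in\mathbb N^n$ with total $t$, and let $e_i$ be the $i$-th unit vector.

A *moment forecast* with horizon $T$ is an array $f=(f_0,\dots,f_{T-1})$ with $f_t\in(\mathbb R^d)^{E_t}$. The entry $f_t(\nu)_a$ is the reported expectation of the $a$-th power of the period-$(t+1)$ value after a history with counts $\nu$. When $d=1$ we call $f$ a *point forecast*.

A prior is a probability measure $\mu$ on the simplex $\Delta(Y)$. Its moments are

$$m_t(\nu)=\int\theta^\nu\,d\mu(\theta),\qquad \nu\in E_t,$$

where $\theta^\nu=\prod_i\theta_i^{\nu_i}$. After a positive-probability history with counts $\nu$, the prior assigns probability $m_{t+1}(\nu+e_i)/m_t(\nu)$ to outcome $i$. Thus $m_t$ carries the same information as the probability forecasts for periods $1,\dots,t$.

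**Definition 1.** A prior $\mu$ is a *CIID representation* of $f$ if

$$\sum_{i}v_i^a\,m_{t+1}(\nu+e_i)=f_t(\nu)_a\,m_t(\nu)\qquad(t<T,\ \nu\in E_t,\ 1\le a\le d).\tag{1}$$

Reports at zero-probability histories are unrestricted. A full-support prior $\mu$ represents exactly one moment forecast, denoted $f^\mu$.

**Definition 2.** Fix $T$. A statement holds for *generic priors* if there is a polynomial in $m_T$, nonzero at some prior, such that the statement holds for every full-support prior at which the polynomial is nonzero.

The moments of full-support priors form an open subset of their affine hull (Section A.1). The exceptions have Lebesgue measure zero in that set.

## 3 Two Periods

Let $p$ be the unreported probability forecast for period 1, and let $V_1,V_2$ be the first two realized values. In a CIID model, $\mathbb E[V_1^aV_2^b]=\mathbb E[V_1^bV_2^a]$. With the convention $f_1(e_i)_0=1$, it follows that

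$$\sum_ip_iv_i^a=f_0(0)_a\qquad(1\le a\le d),$$

$$\sum_ip_i\big(v_i^af_1(e_i)_b-v_i^bf_1(e_i)_a\big)=0\qquad(0\le a<b\le d).$$

These are $d(d+3)/2$ equations in $n-1$ unknown probabilities. When there are enough unknowns, the analyst can attribute a violation of symmetry to a different $p$.

**Example 1.** Let $v=(-1,0,1)$ and $d=1$. An agent's initial forecast is uniform. Their probability forecasts after outcomes 1, 2, and 3 are

$$(\tfrac12,\tfrac14,\tfrac14),\qquad(\tfrac14,\tfrac58,\tfrac18),\qquad(\tfrac18,\tfrac14,\tfrac58).$$

Symmetry fails, since the sequence $(1,3)$ is twice as likely as $(3,1)$. The point forecasts are $f_0=0$ and $f_1=(-\frac14,-\frac18,\frac12)$. The joint distribution

$$\frac1{32}\begin{pmatrix}3&4&1\\4&10&2\\1&2&5\end{pmatrix}$$

generates the same reports and is positive definite. With at most four outcomes, every positive semidefinite two-period distribution is CIID (Fudenberg and Lanzani [2026], Corollary 2). So the reports have a CIID representation.

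## 4 General Characterization: The Critical Horizon

### 4.1 Counting equations and unknowns

Write $D(s,t)=\binom{s+t-1}{t}$ for the number of monomials of degree $t$ in $s$ variables, and set

$$N_t=D(n,t),\qquad w_t=D(n-d-1,t),\qquad z_T=N_T-w_T-d\sum_{t<T}N_t.\tag{2}$$

The array $m_T$ has $N_T$ entries and determines the lower moments. It can be moved in $w_T$ directions without changing any report or lower moment. There are $d\sum_{t<T}N_t$ reports. So $z_T$ is the excess of relevant unknowns over equations, before imposing $m_0=1$. In particular,

$$z_0=0,\qquad z_1=1,\qquad z_2=n-d(d+3)/2.$$

**Definition 3.** The *critical horizon* is $T^*=T^*(n,d)=\min\{T\ge1:z_T\le0\}$.

**Lemma 1.** *The critical horizon is finite and at least 2, and $z_T\le0$ for all $T\ge T^*$. For fixed $d$, as $n\to\infty$ the ratio $T^*/n$ converges to the positive root of $dx+(1+x)^{-(d+1)}=1$. For $d=1$ this root is $(\sqrt5-1)/2$, and*

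$$T^*(n,1)=1+\left\lceil\frac{\sqrt{(n-1)(5n-1)}-(n-1)}2\right\rceil.$$

*Proof.* Since $\sum_{t<T}N_t=TN_T/n$,

$$\frac{z_T}{N_T}=1-\frac{dT}n-\prod_{i=1}^{d+1}\frac{n-i}{n+T-i}.$$

As a function of real $T\ge0$, the right side is strictly concave, equals $0$ at $0$, equals $1/n$ at $1$, and tends to $-\infty$. This gives the first assertion.

At $T=xn$ the right side converges to $1-dx-(1+x)^{-(d+1)}$. This limit is positive between zero and its positive root and negative beyond it, which gives the second assertion.

For $d=1$, simplifying gives

$$z_{k+1}=\frac{(n+k-2)!}{k!\,n!}\,\big[n(n-1)-k(n+k-1)\big].\tag{3}$$

Solving the quadratic in $k$ gives the last formula. □

Some values of $T^*$ are:

| | $n=5$ | $n=10$ | $n=20$ | $n=100$ |
|---|---|---|---|---|
| Mean ($d=1$) | 4 | 7 | 14 | 63 |
| Mean and variance ($d=2$) | 2 | 4 | 6 | 25 |
| Three moments ($d=3$) | 2 | 3 | 4 | 14 |

### 4.2 The sharp lower bound

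**Theorem 1.** *Let $v_1,\dots,v_n$ be distinct and $1\le d\le n-2$.*

1. *If $1\le T<T^*$, then for generic priors $\mu$, every moment forecast in some neighborhood of $f^\mu$ has a full-support CIID representation.*
2. *If $T\ge T^*$, then the moment forecasts with a CIID representation lie in the zero set of a nonzero polynomial. In particular, they have Lebesgue measure zero.*

The proof is in the Appendix. Given $f$, the equations (1) and the adding-up identities $\sum_im_{t+1}(\nu+e_i)=m_t(\nu)$ are linear in the moments, and the task is to find their rank.

We rescale the periods and pass to a limiting system that can be solved one period at a time. Its solutions in each period form a subspace. Roughly, we call a subspace *balanced* if no set of count vectors supports more than its proportional share of the dimension. Balance forces the next period's equations to have the largest possible rank. Below $T^*$ it also passes to the next period's subspace, so the argument can be repeated. Semicontinuity of rank then returns us to the original system.

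*Remark.* Inequality restrictions remain below $T^*$. For example, CIID models have $\operatorname{Cov}(V_1,V_2)\ge0$, so no full-support prior has a second-period mean that is strictly decreasing in the first value.

## 5 Identification of Probability Forecasts

### 5.1 The dimension of the identified set

For a full-support prior $\mu$ and $1\le t<T$, let $I_{t,T}(\mu)$ be the set of order-$t$ moment arrays of all priors that represent $f^\mu$ through horizon $T$. This convex set describes what $T$ periods of reports reveal about the first $t$ periods of probability forecasts. The competing priors need not be generic or have full support.

**Theorem 2.** *Let $v_1,\dots,v_n$ be distinct, $1\le d\le n-2$, and $1\le t<T$. For generic priors $\mu$,*

$$\dim I_{t,T}(\mu)=\max\Big\{0,\ \min_{t<j\le T}z_j-1\Big\}.$$

*In particular, if $T\ge T^*$, the reports of a generic prior determine its probability forecasts for periods $1,\dots,T-1$.*

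The last period's probability forecasts are never determined for a full-support prior, because $w_T\ge1$.

**Corollary 1.** *Let $d=1$ and $n\ge5$. For generic priors, the identified set for the initial probability forecast has dimension $n-3$ if $2\le T<T^*$, and is a single point if $T\ge T^*$.*

The identified sets are nested. Periods $3,\dots,T^*-1$ therefore reveal no linear statistic of the initial forecast that the first two periods had not already revealed.

### 5.2 Other questions and exceptional priors

The lower bound for recovering the first $T-1$ periods does not depend on asking about moments, or on genericity.

**Proposition 1.** *Replace the powers $v^1,\dots,v^d$ in (1) by any fixed functions $u_1,\dots,u_d$ on $Y$ such that $1,u_1,\dots,u_d$ are linearly independent. For every full-support prior $\mu$ and every $T\ge2$,*

$$\dim I_{T-1,T}(\mu)\ge z_T-1.$$

*If $d=1$, $n\ge5$, and $T<T^*$, this dimension is at least $n-3$.*

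The identification result, in contrast, does need genericity.

**Example 2.** Let $\mu$ be Dirichlet with parameter $bp$, where $b>0$ and $p$ is in the interior of the simplex. Then

$$f_t^\mu(\nu)_a=\frac{b\sum_ip_iv_i^a+\sum_i\nu_iv_i^a}{b+t}.$$

Changing $p$ while preserving its first $d$ moments changes no report. The identified set for $p$ therefore has dimension $n-d-1$ at every horizon.

## 6 Application: Undetectable Biases

Call a system of probability forecasts *count sufficient* if it depends on histories only through their counts. It need not satisfy symmetry or any other consistency condition.

**Corollary 2.** *If $T<T^*$, then for generic priors $\mu$, every count-sufficient system close enough to the probability forecasts of $\mu$ generates reports with a CIID representation. If $T\ge T^*$, almost every count-sufficient system generates reports with no CIID representation.*

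*Proof.* The map from probability forecasts to reports is affine. It has full rank because the values $v_i$ are distinct. Apply Theorem 1. □

Consider an agent who believes that observations are garbled by a stochastic matrix $G$, and so updates with the likelihood $(G\theta)^\nu$. Fudenberg and Lanzani [2026, Section 6.1] observe that two periods of probability forecasts can expose this belief even when the garbling is arbitrarily small. The resulting forecasts are count sufficient, and they converge to those of $\mu$ as $G$ tends to the identity. So for a generic prior, every sufficiently small garbling is undetectable from moment forecasts at all horizons below $T^*$.

## 7 Discussion

The number of questions in a survey can be traded against its length. When the questions concern successive moments, a two-period equality test needs about $\sqrt{2n}$ of them. With any fixed number of moments, it needs a horizon proportional to $n$.

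The lower bound assumes exact reports at every history, so it also applies to an analyst who sees only some of them. The positive results use all of these data. They concern exact identification: we do not bound the diameter of the identified set below $T^*$, or the sensitivity to reporting error above it. We also leave open the exact threshold for questions with tied values, such as the probabilities of bins, to which Lemma A.1 does not apply.

## A Appendix

### A.1 Preliminaries

In a vector space, *generic* means outside the zero set of a nonzero polynomial. A matrix of rational functions attains its largest rank generically. Products and quotients of arrays are taken count vector by count vector. For example, if $f\in(\mathbb R^d)^E$ and $x\in\mathbb R^E$, then $(fx)(\nu)=x(\nu)f(\nu)$.

**Operators.** For $0\le a\le d$, define $\partial_a:\mathbb R^{E_{t+1}}\to\mathbb R^{E_t}$ by

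$$(\partial_ax)(\nu)=\sum_iv_i^a\,x(\nu+e_i),$$

with $v_i^0=1$, and put $\partial=(\partial_1,\dots,\partial_d)$.

View $x\in\mathbb R^{E_t}$ as the linear functional $\theta^\nu\mapsto x(\nu)$ on homogeneous polynomials of degree $t$. Then $\partial_a$ is the adjoint of multiplication by $\ell_a=\sum_iv_i^a\theta_i$. Hence these operators commute, and $\partial_0$ is onto.

Let $S_t^a\subseteq\mathbb R^{E_t}$ be the common kernel of $\partial_0,\dots,\partial_a$, with $S_0^a=\mathbb R$. It consists of the functionals that depend only on the restriction of a polynomial to

$$W_a=\{\theta\in\mathbb R^n:\ell_0=\dots=\ell_a=0\}.$$

Vandermonde determinants are nonzero, so $\dim W_a=n-a-1$ and any $n-a-1$ of the coordinates $\theta_i$ are linearly independent on $W_a$. Thus $\dim S_t^a=D(n-a-1,t)$, and in particular $\dim S_t^d=w_t$.

Set $X_t=\partial(S_{t+1}^0)\subseteq(\mathbb R^d)^{E_t}$. By Pascal's rule,

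$$\dim X_t=D(n-1,t+1)-w_{t+1}=\sum_{a=0}^{d-1}\dim S_t^a,\tag{4}$$

$$z_{t+1}-z_t=w_t+\dim X_t-dN_t.\tag{5}$$

**Moments of priors.** For a horizon $T$ and $\varepsilon\in\mathbb R$, let

$$L^\varepsilon=\{(x_0,\dots,x_T):\partial_0x_{t+1}=\varepsilon x_t\text{ for all }t<T\},\qquad A=\{x\in L^1:x_0=1\}.$$

The map $x\mapsto x_T$ identifies $L^1$ with $\mathbb R^{E_T}$. The moment arrays of priors form a convex set $\mathcal M\subseteq A$.

The interior of $\mathcal M$ in $A$ consists exactly of the moments of full-support priors. To see this, note that a supporting hyperplane at the moments of $\mu$ gives a nonzero homogeneous polynomial that is nonnegative on the simplex and has $\mu$-integral zero. This is impossible if $\mu$ has full support. Conversely, an interior point is a strict convex combination of a point of $\mathcal M$ and the moments of the uniform prior.

**Solution spaces.** Define

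$$Z^\varepsilon(f)=\{x\in L^\varepsilon:\partial x_{t+1}=f_tx_t\text{ for all }t<T\},$$

and let $Z^\varepsilon(f;t)$ be the subspace on which $x_0,\dots,x_t$ vanish. The moments of the CIID representations of $f$ are the points of $Z^1(f)\cap\mathcal M$.

Every $Z^\varepsilon(f)$ contains the $w_T$-dimensional space of *trivial solutions* $(0,\dots,0,x_T)$ with $x_T\in S_T^d$. Counting equations gives

$$\dim Z^1(f)\ge w_T+z_T.\tag{6}$$

### A.2 Balanced subspaces

Let $K$ be a subspace of $(\mathbb R^c)^E$, where $|E|=N$. Write $r_K(P)$ for the dimension of its projection onto the coordinates indexed by $P\subseteq E$. Write $K[U]$ for the vectors in $K$ that vanish outside $U$, so that $\dim K[U]=\dim K-r_K(E\setminus U)$.

For $N\ge2$, call $K$ *balanced* if

$$r_K(P)\ge c+(|P|-1)\frac{\dim K-c}{N-1}\qquad\text{for all }P\ne\varnothing.\tag{7}$$

Equivalently,

$$\dim K[U]\le|U|\,\frac{\dim K-c}{N-1}\qquad\text{for all }U\ne E.\tag{8}$$

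For $N=1$, call $K$ balanced if $K=\mathbb R^c$. No coordinate vanishes identically on a balanced space. Since $\dim K\le cN$, balance also implies

$$\dim K[U]\le|U|\,\frac{\dim K}N\qquad\text{for all }U\subseteq E.\tag{9}$$

**Lemma A.1.** *The spaces $S_t^a$ (with $c=1$) and $X_t$ (with $c=d$) are balanced.*

*Proof.* The case $t=0$ is immediate from (4). For $t\ge1$ we first prove the following claim.

*Claim.* Let $n\ge2$ and $1\le s\le n$, and let $\lambda_1,\dots,\lambda_n$ be linear forms on $\mathbb R^s$, any $s$ of which are independent. For nonempty $P\subseteq E_t$, the dimension $r(P)$ of the span of $\{\lambda^\nu:\nu\in P\}$ satisfies

$$r(P)\ge1+\sigma\,(|P|-1),\qquad\text{where }\sigma=\sigma(n,s,t)=\frac{D(s,t)-1}{D(n,t)-1}.\tag{10}$$

The claim is clear for $s=1$ and for $s=n$. For $t=1$, $r(P)=\min\{|P|,s\}$ is concave in $|P|$ and equals the bound at $|P|=1$ and $|P|=n$. For the remaining cases, $2\le s<n$ and $t\ge2$, we use induction on $n+t$. Put

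$$\alpha=\sigma(n-1,s-1,t),\qquad\beta=\sigma(n-1,s,t),\qquad\gamma=\sigma(n,s,t-1).$$

Clearly $0<\sigma\le\beta$. Also $\sigma\le\gamma\le1$, because

$$\sigma(n,s,t)=\frac{\sum_{i=1}^tD(s-1,i)}{\sum_{i=1}^tD(n-1,i)}$$

and $D(s-1,i)/D(n-1,i)$ decreases in $i$.

Split $P$ into $P_0=\{\nu\in P:\nu_n=0\}$ and $P_1=P\setminus P_0$. If $P_1$ is empty, delete $\lambda_n$ and use $\beta\ge\sigma$. If $P_0$ is empty, divide by $\lambda_n$ and use $\gamma\ge\sigma$. Otherwise the induction hypothesis gives two bounds:

$$r(P)\ge1+\beta(|P_0|-1),\qquad r(P)\ge2+\alpha(|P_0|-1)+\gamma(|P_1|-1).$$

The first uses only $P_0$. For the second, restrict the span to the hyperplane $\lambda_n=0$, on which any $s-1$ of the other forms are independent. The image of this restriction is spanned by the products indexed by $P_0$, and its kernel contains those indexed by $P_1$.

Average the two bounds with weights $1-\omega$ and $\omega$, where $\omega=\sigma/\gamma\in[\sigma,1]$. The average minus the right side of (10) is

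$$\omega-\sigma+\big((1-\omega)\beta+\omega\alpha-\sigma\big)(|P_0|-1).$$

This is an affine function of $|P_0|$ alone, and it is nonnegative at $|P_0|=1$. It vanishes at the largest possible value of $|P_0|$, because for $P=E_t$ both bounds and the right side of (10) equal $D(s,t)$. It is therefore nonnegative throughout, which proves the claim.

Applying the claim to the forms $\theta_i$ on $W_a$ shows that $S_t^a$ is balanced.

Next let $g=\partial x$ with $x\in S_{t+1}^0$, and let $0\le a<d$. If the first $a$ components of $g$ vanish, then $x\in S_{t+1}^a$, so the next component $\partial_{a+1}x$ lies in $S_t^a$. Taking the components in turn gives

$$\dim X_t[U]\le\sum_{a=0}^{d-1}\dim S_t^a[U].$$

Summing (8) over these spaces and using (4) gives (8) for $X_t$. □

### A.3 Two intersection lemmas

**Lemma A.2.** *Let $K\subseteq\mathbb R^E$ and $X\subseteq(\mathbb R^d)^E$ be subspaces. For generic $f\in(\mathbb R^d)^E$, there is $V\subseteq E$ such that*

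$$\dim(fK\cap X)=\dim K[V]+\dim X[V]-d|V|.$$

*Proof.* For each $V\subseteq E$, consider

$$\Phi_{f,V}:K[V]\times X[V]\to(\mathbb R^d)^V,\qquad(x,g)\mapsto fx-g.$$

Take $f$ with no zero entries at which each of these maps has its largest rank. Let $V$ be the union of the supports of the vectors in $\{x\in K:fx\in X\}$, and choose a vector $x$ in this subspace with support $V$. The kernel of $\Phi_{f,V}$ is isomorphic to $fK\cap X$, so it suffices to show that $\Phi_{f,V}$ is onto.

For any $h\in(\mathbb R^d)^E$ we have $\Phi_{f+\tau h,V}(x,fx)=\tau hx$. If $hx$ were outside the image of $\Phi_{f,V}$, then $\Phi_{f+\tau h,V}$ would have strictly larger rank for small $\tau\ne0$. So the image contains every $hx$, and these vectors fill $(\mathbb R^d)^V$. □

**Lemma A.3.** *Let $K\subseteq\mathbb R^E$ and $X\subseteq(\mathbb R^d)^E$ be balanced, with $|E|=N$. For generic $(x,g)\in K\times X$, the quotient $f=g/x$ is defined, has no zero entries, and satisfies*

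$$\dim(fK\cap X)=\max\{1,\ \dim K+\dim X-dN\}.$$

*If $\dim K+\dim X>dN$, the derivative of $(x,g)\mapsto g/x$ is onto at such points.*

*Proof.* By balance, generic $x$ and $g$ have no zero entries. For nonempty $P\subseteq E$, let $K_P$, $X_P$, and $\Theta_P$ be the projections of $K$, $X$, and $fK+X$ onto the coordinates in $P$. Let $\Psi_P$ be the map $(x,g)\mapsto g/x$ on $K_P\times X_P$. Its derivative is

$$(x',g')\mapsto(g'-fx')/x,$$

with image $\Theta_P/x$. Choose $(x,g)$ so that, for every $P$, this derivative has its largest rank at the projection of $(x,g)$.

Put $\rho=\min\{d,(\dim K+\dim X-1)/N\}$. We show by induction on $|P|$ that $\dim\Theta_P\ge\rho|P|$. In the two cases below, all arrays are restricted to $P$. The kernel of the derivative always contains $(x,g)$.

*Case 1: the kernel is a line.* This includes the case $|P|=1$. Here $\dim\Theta_P=r_K(P)+r_X(P)-1$. By balance, this is at least an affine function of $|P|$ that equals $d$ at $1$ and $\dim K+\dim X-1$ at $N$. That function is at least $\rho|P|$ at both endpoints, and hence between them.

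*Case 2: the kernel is larger.* It then contains $(x',fx')$ for some $x'$ not proportional to $x$. The map $\Psi_P$ is constant along $(x+\tau x',\,g+\tau fx')$, and it has constant rank near $(x,g)$. By the constant rank theorem, its derivatives at nearby points with the same value have the same image. Thus

$$\Theta_P/(x+\tau x')=\Theta_P/x$$

for small $\tau$. It follows that $\Theta_P$ is closed under multiplication by $x'/x$, and so by every polynomial in $x'/x$. These polynomials include the indicators of the level sets $P_1,\dots,P_k$ of $x'/x$, where $k\ge2$. Hence $\Theta_P=\bigoplus_i\Theta_{P_i}$, and the induction hypothesis applies to each summand.

Taking $P=E$ gives $\dim(fK+X)\ge\min\{dN,\dim K+\dim X-1\}$. The reverse inequality holds because $0\ne g\in fK\cap X$. Since $\dim fK=\dim K$, both conclusions follow. □

### A.4 Balance passes to the next period

For $K\subseteq\mathbb R^{E_t}$ and $f_t\in(\mathbb R^d)^{E_t}$, define

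$$K^+=\{x\in S_{t+1}^0:\partial x\in f_tK\}.$$

The kernel of $\partial$ on $S_{t+1}^0$ is $S_{t+1}^d$, so

$$\dim K^+=w_{t+1}+\dim(f_tK\cap X_t).\tag{11}$$

**Lemma A.4.** *Let $K$ be balanced, and put $\zeta=\dim K+\dim X_t-dN_t$. For generic $f_t$, the space $K^+$ is balanced and has dimension $w_{t+1}+\max\{0,\zeta\}$.*

*Proof.* Write $S^a$ for $S_{t+1}^a$. For $U\subseteq E_{t+1}$, let $X^U=\partial(S^0[U])\subseteq X_t$. Then

$$\dim X^U=\dim S^0[U]-\dim S^d[U],\qquad\dim K^+[U]=\dim S^d[U]+\dim(f_tK\cap X^U).$$

Take $f_t$ with no zero entries such that Lemma A.2 holds for all the finitely many pairs $(K,X^U)$. For each $U$, there is then $V\subseteq E_t$ with

$$\dim K^+[U]=\dim S^d[U]+\dim K[V]+\dim X^U[V]-d|V|.$$

Bound $\dim K[V]$ by (9). Bound $\dim X^U[V]$ in two ways: by (9) for $X_t$, and by $\dim X^U$. With $\eta=dN_t-\dim K\ge0$, the results are

$$\dim K^+[U]\le\dim S^d[U]+\zeta|V|/N_t,\tag{12}$$

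$$\dim K^+[U]\le\dim S^0[U]-\eta|V|/N_t.\tag{13}$$

If $\zeta\le0$, then (12) with $U=E_{t+1}$ gives $K^+=S^d$, which is balanced.

If $\zeta>0$, eliminating $|V|$ gives

$$\dim K^+[U]\le\frac{\eta\dim S^d[U]+\zeta\dim S^0[U]}{\eta+\zeta}.\tag{14}$$

Since $\eta+\zeta=\dim X_t=\dim S^0-\dim S^d$, the right side equals $w_{t+1}+\zeta$ when $U=E_{t+1}$. On the other hand, $\dim(f_tK\cap X_t)\ge\zeta$ by counting dimensions. So (11) gives $\dim K^+=w_{t+1}+\zeta$.

For $U\ne E_{t+1}$, apply (8) to both terms of (14) to obtain

$$\dim K^+[U]\le|U|\,\frac{w_{t+1}+\zeta-1}{N_{t+1}-1}.$$

This is (8) for $K^+$. □

### A.5 The rank of the forecast equations

Call $x=(x_0,\dots,x_T)$ *regular* if $x_0,\dots,x_{T-1}$ have no zero entries. For regular $x$, define $F(x)_t=\partial x_{t+1}/x_t$. If $m$ is the moment array of a full-support prior $\mu$, then $F(m)=f^\mu$. For $1\le t<T$, put

$$y_{t,T}=z_T-\min_{t<j\le T}z_j.$$

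These numbers satisfy $y_{t,t+1}=0$ and

$$y_{t,j+1}=\max\{0,\ y_{t,j}+z_{j+1}-z_j\}.\tag{15}$$

**Lemma A.5.**

1. *If $1\le T\le T^*$, a generic $m\in L^1$ satisfies*
$$\dim Z^1(F(m))=w_T+\max\{1,z_T\}.$$
*If $T<T^*$, it also satisfies $\dim Z^1(F(m);t)\le w_T+y_{t,T}$ for $1\le t<T$.*
2. *If $T=T^*$, then for generic $f$ the space $Z^1(f)$ contains only trivial solutions.*

*Proof. Step 1: The system with $\varepsilon=0$.* Given $f$, define $K_0=\mathbb R$ and $K_{j+1}=K_j^+$, using $f_j$ at step $j$. For each $t\ge1$, define a second chain by $K_{t,t+1}=S_{t+1}^d$ and $K_{t,j+1}=K_{t,j}^+$.

When $f$ has no zero entries, the equation $\partial x_{j+1}=f_jx_j$ determines $x_j$ from $x_{j+1}$. Therefore $x\mapsto x_T$ gives isomorphisms

$$Z^0(f)\cong K_T,\qquad Z^0(f;t)\cong K_{t,T}.$$

We choose $f_0,f_1,\dots$ successively, with no zero entries, so that the following hold for each $j<T^*$:

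- $K_j$ is balanced, with dimension $w_j+z_j$.
- For $1\le t<j$, $K_{t,j}$ is balanced, with dimension $w_j+y_{t,j}$.
- $Z^0(f_0,\dots,f_{j-1})$ contains a regular array.

All three hold for $j=0$. Suppose they hold for some $j<T^*$. Each entry of a solution $(x_0,\dots,x_j)$ is a linear function of $x_j\in K_j$. None of these functions is identically zero: this follows from the third property for the earlier periods, and from balance for period $j$. So a generic $x_j\in K_j$ gives a solution with no zero entries.

Take generic $(x_j,g)\in K_j\times X_j$, set $f_j=g/x_j$, and choose $x_{j+1}\in S_{j+1}^0$ with $\partial x_{j+1}=g$. This produces a regular solution with horizon $j+1$. By Lemma A.3, (5), and (11),

$$\dim K_{j+1}=w_{j+1}+\max\{1,z_{j+1}\}.$$

If $j+1=T^*$, we stop.

Otherwise $z_{j+1}\ge1$, so by Lemma A.3 the map $(x_j,g)\mapsto g/x_j$ is open near the chosen pair. The conditions already imposed on the pair are open. We may therefore move it slightly so that $f_j$ is also generic in the sense of Lemma A.4 for $K_j$ and for every $K_{t,j}$. That lemma, together with (5) and (15), gives the first two properties at $j+1$. The new space $K_{j,j+1}=S_{j+1}^d$ is balanced by Lemma A.1. This completes the induction.

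Hence, for each $1\le T\le T^*$, there is a regular $x\in L^0$ with

$$\dim Z^0(F(x))=w_T+\max\{1,z_T\},$$

and with $\dim Z^0(F(x);t)=w_T+y_{t,T}$ when $T<T^*$.

For $T=T^*$, we can instead choose the last array $f_{T-1}$ generically. Since $z_{T^*}\le0$, Lemma A.4 then gives a forecast $\bar f$ with $\dim Z^0(\bar f)=w_T$.

*Step 2: Passing to $\varepsilon=1$.* For $\varepsilon\ne0$, the rescaling $x_t\mapsto\varepsilon^{-t}x_t$ maps $L^\varepsilon$ onto $L^1$. It maps $Z^\varepsilon(f)$ onto $Z^1(f/\varepsilon)$ and $Z^\varepsilon(f;t)$ onto $Z^1(f/\varepsilon;t)$, and it divides $F$ by $\varepsilon$.

Let $B_t$ be a right inverse of $\partial_0:\mathbb R^{E_{t+1}}\to\mathbb R^{E_t}$. With $x$ from Step 1, put

$$x_0^\varepsilon=x_0,\qquad x_{t+1}^\varepsilon=x_{t+1}+\varepsilon B_tx_t^\varepsilon.$$

Then $x^\varepsilon\in L^\varepsilon$, and $x^\varepsilon\to x$ as $\varepsilon\to0$. The spaces $Z^\varepsilon(F(x^\varepsilon))$ and $Z^\varepsilon(F(x^\varepsilon);t)$ are kernels of matrices that are continuous in $\varepsilon$ near zero. For small $\varepsilon\ne0$, their dimensions are therefore at most those at $\varepsilon=0$.

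After rescaling, we have a regular $m\in L^1$ that satisfies the upper bounds in part 1. These bounds express the nonvanishing of minors that are rational in $m$, so they hold generically. The matching lower bound on $\dim Z^1(F(m))$ follows from (6) and the fact that $m$ is a nontrivial solution.

In the same way, $\dim Z^1(\bar f/\varepsilon)=\dim Z^\varepsilon(\bar f)\le w_T$ for small $\varepsilon\ne0$. This bound then holds for generic $f$, which proves part 2. □

Because $F$ is unchanged when $m$ is multiplied by a nonzero scalar, the polynomial excluded in part 1 can be taken to be homogeneous. A nonzero homogeneous polynomial on $L^1$ cannot vanish on an open subset of $A$. So part 1 holds for generic priors.

### A.6 Proof of Theorem 1

*Proof.* Let $T<T^*$, let $m$ be the moments of a generic prior, and put $f=F(m)$. The derivative of $F$ at $m$ sends $x\in L^1$ to

$$\big((\partial x_{t+1}-f_tx_t)/m_t\big)_{t<T}.$$

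Its kernel is $Z^1(f)$. By Lemma A.5, its rank is $N_T-w_T-z_T=d\sum_{t<T}N_t$, so it is onto. It remains onto when restricted to $\{x_0=0\}$, since $m$ lies in the kernel and $m_0=1$.

Thus the image under $F$ of any neighborhood of $m$ in $A$ contains a neighborhood of $f$. A small neighborhood of $m$ consists of moments of full-support priors. This proves part 1.

For $T=T^*$ and generic $f$, Lemma A.5 shows that every solution has $x_0=0$. No prior can then represent $f$. For $T>T^*$, apply this conclusion to the first $T^*$ periods. □

### A.7 Proof of Theorem 2

*Proof.* Let $m$ be the moments of $\mu$, let $f=F(m)$, and write $\pi_t(x)=x_t$. Then $I_{t,T}(\mu)=\pi_t(Z^1(f)\cap\mathcal M)$. The point $m$ is interior to $\mathcal M$ in $A$, and on $L^1$ the coordinate $x_0$ is a linear function of $x_t$. Hence

$$\dim I_{t,T}(\mu)=\dim\pi_tZ^1(f)-1.\tag{16}$$

*Case $T<T^*$.* The kernel of $\pi_t$ on $Z^1(f)$ is $Z^1(f;t)$. By Lemma A.5,

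$$\dim\pi_tZ^1(f)\ge z_T-y_{t,T}=\min_{t<j\le T}z_j.$$

For the reverse inequality, fix $j$ with $t<j\le T$. Truncation maps $L^1$ linearly onto the corresponding space with horizon $j$, so for generic $m$ Lemma A.5 applies at that horizon too. The truncated solutions lie in a space of dimension $w_j+z_j$, and $\pi_t$ vanishes on its $w_j$-dimensional subspace of trivial solutions. So $\dim\pi_tZ^1(f)\le z_j$. The formula now follows from (16).

*Case $T\ge T^*$.* By Lemma 1, the asserted dimension is zero. For $\nu\in E_{T-T^*}$, define the shifted array $x^\nu$ by

$$x_j^\nu(\lambda)=x_{T-T^*+j}(\nu+\lambda)\qquad(0\le j\le T^*,\ \lambda\in E_j).$$

Each shift maps $L^1$ linearly onto the corresponding space with horizon $T^*$. For generic $m$, Lemma A.5 therefore applies to every $m^\nu$. It shows that $Z^1(F(m^\nu))$ is spanned by $m^\nu$ and the trivial solutions.

If $x\in Z^1(f)$, then $x^\nu\in Z^1(F(m^\nu))$. So there are scalars $c_\nu$ with $x_j^\nu=c_\nu m_j^\nu$ for all $j<T^*$.

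Suppose $\nu$ and $\nu'$ differ by moving one unit, so that $\nu+e_i=\nu'+e_k$ for some $i$ and $k$. Since $T^*\ge2$, comparing this entry gives $c_\nu=c_{\nu'}$. Such moves connect $E_{T-T^*}$, so all the scalars agree.

Hence $x_{T-1}$ is a multiple of $m_{T-1}$. Applying $\partial_0$ repeatedly gives the same conclusion for every earlier period. By (16), $I_{t,T}(\mu)$ is a point. □

### A.8 Proof of Corollary 1

*Proof.* Since $z_2=n-2$, it suffices by Theorem 2 to show that $z_{k+1}\ge n-2$ whenever $k\ge2$ and $z_{k+1}>0$. We use (3).

- For $k=2$, $z_3=(n^2-3n-2)/2\ge n-2$ because $n\ge5$.
- For $k=3$, positivity requires $n\ge6$. The bracket in (3) is then at least 6, and its coefficient is $(n+1)/6$.
- For $k=4$, positivity requires $n\ge7$. The bracket is then at least 2, and its coefficient is $(n+1)(n+2)/24$.
- For $k\ge5$, positivity again requires $n\ge7$, and the bracket is at least 1. The coefficient increases in $k$, so it is at least $(n+1)(n+2)(n+3)/120$.

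In the last two cases, $z_{k+1}\ge(n+1)(n+2)/12\ge n-2$. □

### A.9 Proof of Proposition 1

*Proof.* Define the operators using $u_a(i)$ in place of $v_i^a$. Equations (6) and (16) remain valid for every full-support prior. The kernel of $\pi_{T-1}$ on $Z^1(f)$ is the space of trivial solutions. It has dimension $w_T$, because the $d+1$ linear forms are independent. Hence

$$\dim I_{T-1,T}(\mu)\ge(w_T+z_T)-w_T-1=z_T-1.$$

The last assertion follows from the bound $z_T\ge n-2$ in Section A.8. □
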